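# The Price of Label-Free Scouting in Stratified Active Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified active inference divides a labeling budget among strata before any label is seen, using a model-based score meant to rank the strata by difficulty. We ask what this label-free design loses when the ranking is correct. We measure performance by the worst-case ratio of mean squared error to the variance of the oracle Neyman allocation. The answer depends on one number $\rho$, which is $\frac12\ln K+O(1)$ for $K$ equal strata. For unbiased estimation nothing is lost: the optimal ratio is exactly $\rho$ at every budget, however the allocation reacts to labels. If bias is allowed, reacting to labels gains a factor that tends to $e$, and two rounds suffice. For binary labels the gain is exponential: the optimal ratio is $\Theta(\rho^{1/r})$ with $r$ rounds, and $(e+o(1))\ln\rho$ with fully sequential sampling. The results need only second moments and allow far more strata than labels.

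## 1 Introduction

When labels are expensive and predictions are cheap, a few labels can be used to correct an estimate computed from predictions. Active Statistical Inference (ASI) [23] directs those labels to points where the predictor is uncertain. Mohanty and Khanna's AdaStrat-ASI [16] adds a second decision: how much of the budget each of $K$ strata receives.

The best split is a Neyman allocation [17], which depends on unknown stratum difficulties. AdaStrat-ASI replaces these by scores from a *scouting* stage that uses no labels. Its authors present the scores as a signal for ranking the strata, and do not claim that they estimate the difficulties. We grant the scout exactly this much.

*If the strata are already ranked correctly, how much is lost by allocating the budget without looking at any label?*

List the strata from hardest to easiest. Let $w_k$ be their weights, put $W_k=w_1+\dots+w_k$ and $W_0=0$, and define

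$$\rho=\sum_{k=1}^K\frac{w_k}{W_{k-1}+W_k}.$$

For equal weights, $\rho=1+\frac13+\dots+\frac1{2K-1}$. With a budget of $m$ labels, the best possible worst-case ratios to the oracle variance are as follows.

| Procedure | General residuals | Binary labels |
|---|---|---|
| Any allocation, unbiased estimator | $\rho$ | $\rho$ |
| Label-free allocation, any estimator | $\rho$ | $\rho$ |
| $r\ge2$ rounds, any estimator | $\rho/e$ | $\Theta_r(\rho^{1/r})$ |
| Fully sequential, any estimator | $\rho/e$ | $e\ln\rho$ |

The first row is exact for all weights and budgets. The other rows hold as $\rho\to\infty$ and $m/\rho\to\infty$, up to a factor $1+o(1)$ except in the $\Theta_r$ entry. Our contributions are:

- **Optimality of label-free scouting.** No unbiased procedure, even a sequential one, improves on the best label-free rule (Theorem 5.2).
- **The general price.** Adaptivity and bias together gain a factor $e$, although neither helps alone (Theorem 5.3).
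- **The binary price.** For $K$ equal strata and binary labels, the ratio falls from $\frac12\ln K$ to $e\ln\ln K$ (Theorem 5.4). We also determine its order for every fixed number of rounds (Theorem 5.5).

**Technical Overview.** A ranking does not reveal whether the difficult region is half of the population or a millionth of it. There are about $\rho$ such scales, and a label-free design must cover them all. A second round can revisit the scales where large residuals appeared, so what remains is the effect of residuals too rare to have been seen. If $\lambda$ of these are expected, their contribution is proportional to $\lambda e^{-\lambda}\le1/e$. The main work is to show that selection biases from many scales cannot add up to more. For binary labels, the ranking also orders the *frequencies* of errors, so the relevant scale can be found by noisy binary search. The second factor $e$ comes from the capacity of the resulting channel.

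## 2 Related Works

**ML-assisted Inference.** Fisch et al. [7] stratify prediction-powered inference. Li, Zrnic and Candès [14] protect ASI against poor uncertainty scores by moving toward uniform sampling. Ma and Candès [15] optimize a smooth map from scores to sampling probabilities. Our question is different: we seek the best guarantee against the oracle when only the order of the scores is trusted.

**Allocation from Ranks.** The closest earlier work concerns non-adaptive designs. Pal and Maiti [18] study minimax allocation when only the order of the stratum variances is known. We have not been able to consult their text, and we claim no novelty for the fixed-allocation problem (Lemma A.1 and the rule RANK below). Cohen [5] shows that sampling inversely to rank serves all monotone statistics with logarithmic overhead, and that this overhead is necessary for such a sample. To our knowledge, the adaptive problem has not been studied.

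**Stratified Sampling and Adaptivity.** With no information on variances, near-equal allocation is minimax among fixed allocations [12, 22]. Adaptive methods approach the oracle under tail or kurtosis conditions [4, 22], and we take the competitive-ratio criterion from Zhao [22]. Those guarantees are not uniform over predictors whose errors are rare, whereas ours are. Heinrich [11] finds polynomial adaptivity gaps for mean computation in $L_p(L_u)$ when $p<2<u$. Our benchmark is the norm with $p=1$ and $u=2$, restricted by an ordering. Tao [19] studies the minimax value of outcome feedback for a common Bernoulli mean.

**Noisy Search.** Our search is a variant of Burnashev–Zigangirov bisection [3]. Karp and Kleinberg [13] introduced search with monotone probabilities, and Gretta and Price [9] obtained its sharp constant for a fixed threshold. We need a vanishing threshold and a bound in expectation, which we prove directly. The quantile $1/e$ is the optimal duty cycle of the Poisson channel [21]. Other borrowed arguments are credited where they are used.

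## 3 Preliminaries

**Problem Setup.** The weights $w_k>0$ are known and sum to one. A label from stratum $k$ reveals an independent residual $Z\sim P_k$ in $\mathbb R^d$, with mean $\mu_k$ and difficulty $R_k=\mathbb E\|Z\|^2<\infty$. The target is $\mu=\sum_kw_k\mu_k$.

For mean estimation, $Z=Y-f(X)$, and $\mu$ is the correction to the mean prediction. More generally, in the notation of [16], draw $X$ within stratum $k$ in proportion to the relative uncertainty $s_k(X)$, and set $Z=H_{\theta^*}^{-1}\Delta/s_k(X)$. This is their linearized M-estimation problem, with $R_k=R_k^*$.

**Oracle Benchmark.** With $n_k$ labels in stratum $k$, the allocation-dependent part of the variance in [16] is $\sum_kw_k^2R_k/n_k$. Subject to $\sum_kn_k=m$, its minimum is $A^2/m$, where

$$A=\sum_kw_k\sqrt{R_k}.$$

**Procedures.** A procedure requests at most $m$ labels and outputs $\hat\mu$. Each request may depend on earlier labels and on an independent random seed. An *$r$-round* procedure makes its requests in $r$ batches, each chosen before any of its labels is seen. A *label-free* allocation is the case $r=1$.

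The *ratio* of a procedure on a class of instances is the least $C\in[0,\infty]$ such that

$$\mathbb E\|\hat\mu-\mu\|^2\le C\,A^2/m$$

throughout the class. We write $c_k=W_{k-1}+W_k$, so that

$$\sum_{k\le s}w_kc_k=W_s^2. \tag{1}$$

## 4 Main Algorithms

To *sample* a set $S$ of strata with $n$ labels and probabilities $p$, draw $n$ strata independently from $p$, take one label from each, and average the values $w_kZ/p_k$ [10]. The result is unbiased for $\sum_{k\in S}w_k\mu_k$, with mean squared error at most

$$\frac1n\sum_{k\in S}\frac{w_k^2R_k}{p_k}. \tag{2}$$

The label-free rule **RANK** samples all strata with $m$ labels and probabilities $z_k=w_k/(\rho c_k)$. Two further procedures scout with labels: **REVISIT** for general residuals, and **SEARCH** for binary labels. Their parameters are specified for large $m$ and $\rho$.

### 4.1 Scouting Stage

**REVISIT.** Set $B=\lceil\rho^{1/4}\rceil$, $\delta=\min(m,\rho)^{-1/4}$ and $m_1=(1-2\delta)m$. Let $H_k=\sum_{i\le k}w_i/c_i$. Draw $u$ uniformly from $[0,B)$, and group the strata into *blocks* by the value of $\lfloor(H_k+u)/B\rfloor$.

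Draw $N\sim\mathrm{Poisson}(m_1)$. If $N>(1-\delta)m$, run RANK instead. Otherwise take $N$ labels, from strata drawn independently from $z$. A label from stratum $k$ gives the point $x=\rho c_kZ/m_1$. For each block $b$, sum over its points to obtain

$$S_b=\sum x,\qquad Q_b=\Big(\sum\|x\|^2\Big)^{1/2}.$$

**SEARCH.** Call a nonzero residual an *error*. Group the strata by $\lceil\log_2W_k\rceil$, and call the nonempty groups *levels* $1,\dots,J$, in order. Level $j$ has total weight $\omega_j$. We treat it as a single stratum by choosing its member $k$ with probability $w_k/\omega_j$.

Set $n=\lceil m/\sqrt{\ln\rho}\rceil$ and $n_0=m-3n$, and define $\varepsilon$ by

$$1-e^{-\varepsilon}=e\,(\ln J+\sqrt{\ln J})/n_0. \tag{3}$$

Maintain a probability density on $(0,J]$, initially uniform. Repeat the following $n_0$ times.

1. Choose $x$ so that $(x,J]$ has mass $1/e$, and take a label from level $\lceil x\rceil$.
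2. After an error, set the density to zero on $(0,x]$. Otherwise, multiply it by $e^{-\varepsilon}$ on $(x,J]$. Renormalize.

Let $h$ be the largest level at which this search saw an error, with $h=0$ if it saw none.

### 4.2 Attacking Stage

**REVISIT.** Select the $B$ blocks with the largest $Q_b$, breaking ties by index. If there are fewer than $B$ blocks, select them all. Sample their union with $\lfloor\delta m\rfloor$ new labels and probabilities proportional to $z_k$.

**SEARCH.** This stage has integer parameters $D=0$ and $L=1$, which we change only for Theorem 5.5. Call level $j$ *early* if $j\le h-D$, and *near* if $h-D<j\le h+L$.

Take $N_j=\lfloor n2^{j-h-1}\rfloor$ pilot labels from each early level. If $X_j$ of them are errors, put $\hat q_j=(X_j+1)/(N_j+1)$. Sample the early levels with $n$ new labels and probabilities proportional to $\omega_j\sqrt{\hat q_j}$. Sample the near levels with $n$ new labels and uniform probabilities. Empty groups are skipped.

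### 4.3 Final Estimation

REVISIT adds its second-round estimate to the sum of $S_b$ over the unselected blocks. SEARCH adds its estimates for the early and near levels, and leaves the predictor uncorrected beyond level $h+L$. Neither uses more than $m$ labels.

## 5 Theoretical Analysis

**Assumption 5.1 (Correct ranking).** $R_1\ge R_2\ge\dots\ge R_K$.

Let $\mathcal P$ be the class of all instances satisfying this assumption. Let $\mathcal B\subset\mathcal P$ consist of those with $Z\in\{-1,0,1\}$, along a fixed axis if $d>1$. This class describes binary labels with hard predictions and uniform sampling within strata, where $R_k$ is the error rate. All limits below are uniform in $K$ and the weights. Proofs are in the appendix.

**Theorem 5.2.**

*(a) For every $m$, RANK is unbiased and has ratio at most $\rho$ on $\mathcal P$. Every procedure that is unbiased on $\mathcal B$ has ratio at least $\rho$ on $\mathcal B$.*

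*(b) As $m/\rho\to\infty$, every label-free procedure, biased or not, has ratio at least $(1-o(1))\rho$ on $\mathcal B$.*

An analyst who requires unbiasedness therefore loses nothing in the worst case by scouting without labels. Any first-order gain needs both adaptivity and bias.

**Theorem 5.3.**

*(a) As $m/\rho\to\infty$, every procedure has ratio at least $(1-o(1))\rho/e$ on $\mathcal P$.*

*(b) As $m,\rho\to\infty$, the two-round procedure REVISIT has ratio at most $(1+o(1))\rho/e$ on $\mathcal P$, uniformly in $d$.*

Part (a) applies to fixed $K$ as well: at large budgets, no method beats RANK by more than a factor $e+o(1)$. The hard instances can be rescaled to take values in $[0,1]$, so boundedness does not help. Knowing the size of an error does.

**Theorem 5.4.** *As $\rho\to\infty$ and $m/\ln\rho\to\infty$, the optimal ratio on $\mathcal B$ is $(e+o(1))\ln\rho$, and SEARCH attains it.*

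In contrast with Theorem 5.3, each additional round now improves the order of the ratio.

**Theorem 5.5.** *Fix $r\ge1$. As $\rho\to\infty$ with $m\ge\rho$, the optimal ratio on $\mathcal B$ among $r$-round procedures is $\Theta_r(\rho^{1/r})$.*

**Imperfect rankings.** The upper bounds in Theorems 5.2(a) and 5.3(b) hold without Assumption 5.1 if $A$ is replaced by $\sum_kw_k\max_{j\ge k}\sqrt{R_j}$. Their proofs use the ordering only to bound expressions that increase in every $R_k$.

## 6 Examples

We report closed-form calculations and have run no experiments.

**Scores versus ranks.** Take two strata of equal weight and equal difficulty, with scouting scores $1$ and $t^2<1$. The ranking satisfies Assumption 5.1. Allocating in proportion to the square roots of the scores, as in [16], gives $(1+t)^2/(4t)$ times the oracle variance, which is unbounded as $t\to0$. RANK splits the budget $3:1$ and has ratio $4/3$.

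**Equal strata.** The table gives the worst-case value of (2), divided by $A^2/m$. By Theorem 5.2, no unbiased adaptive method improves on the last row.

| $K$ | 2 | 6 | 30 | 500 |
|---|---|---|---|---|
| Proportional allocation | 2 | 6 | 30 | 500 |
| Probabilities $\propto1/k$ | 1.50 | 2.45 | 3.99 | 6.79 |
| RANK | 1.33 | 1.88 | 2.68 | 4.09 |

**Shrinking strata.** Mohanty and Khanna suggest making strata smaller as uncertainty grows. If $W_k=2^{k-K}$, then $\rho=(K+2)/3$. For binary labels, the optimal ratio is then of order $K$ without label feedback, $\sqrt K$ with one labeled scouting round, and $\ln K$ with sequential scouting.

## 7 Conclusion

**Limitations and Discussion.** We sample with replacement, which models strata that are large relative to their label counts. For general M-estimators, our results concern the linearized problem. The benchmark is the oracle of [16], which uses uncentered second moments. Our criterion is mean squared error: RANK is an i.i.d. average and admits the usual asymptotic intervals, but we construct no intervals for REVISIT or SEARCH. Finally, $\rho$ grows slowly for equal strata. Those two procedures establish sharp limits, and we do not claim that they improve on RANK at moderate $K$.

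Given a correct ranking, the price of label-free scouting is a factor of $1$ for unbiased estimation, asymptotically $e$ in general, and asymptotically $\rho/(e\ln\rho)$ for binary labels.

# Appendix

## A Proofs

Write $\|G\|_2=(\mathbb E\|G\|^2)^{1/2}$. In lower bounds we may assume that the ratio is finite and that exactly $m$ labels are requested. Since $y\le\operatorname{artanh}y$ on $[0,1)$,

$$w_k/c_k\le1\ \text{ for all }k,\qquad w_k/c_k\le\tfrac12\ln(W_k/W_{k-1})\ \text{ for }k\ge2. \tag{4}$$

We also use the following *step principle*. Let $\mathbf 1_{\le s}$ be the indicator vector of $\{1,\dots,s\}$. If a norm on $\mathbb R^K$ is at most $CW_s$ at every $\mathbf 1_{\le s}$, then it is at most $CA$ at $(\sqrt{R_k})_k$. Indeed, by Assumption 5.1 that vector equals $\sum_s\beta_s\mathbf 1_{\le s}$, with $\beta_s\ge0$ and $\sum_s\beta_sW_s=A$.

### A.1 Label-free and unbiased procedures

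**Lemma A.1.** *(i) $\sum_kw_kc_kR_k\le A^2$. (ii) If $n_k>0$ and $\sum_kn_k\le m$, then some $s$ satisfies $\sum_{k\le s}w_k^2/n_k\ge\rho W_s^2/m$.*

*Proof.* For (i), $A^2\ge\sum_{j,k}w_jw_kR_{\max(j,k)}=\sum_kw_kc_kR_k$.

For (ii), put $\alpha_s=c_s^{-2}-c_{s+1}^{-2}>0$, with $c_{K+1}=\infty$. By (1), $\sum_s\alpha_sW_s^2=\rho$. By Cauchy–Schwarz,

$$\sum_s\alpha_s\sum_{k\le s}\frac{w_k^2}{n_k}=\sum_k\frac{w_k^2}{c_k^2n_k}\ge\frac{\rho^2}m=\sum_s\alpha_s\frac{\rho W_s^2}m.\qquad\square$$

**Lemma A.2.** *Let $\eta=(\rho/m)^{1/4}<1/3$, and let $\bar n_k\ge0$ have sum at most $m$. There are $s$ and $g_1,\dots,g_s\in(0,3\eta]$ such that*

$$\sum_{k\le s}\bar n_kg_k^2\le1,\qquad\Big(\sum_{k\le s}w_kg_k\Big)^2\ge\frac{\rho W_s^2}{(1+\eta)m}.$$

*Proof.* Apply Lemma A.1(ii) to $n_k=\bar n_k+\eta mz_k$, whose sum is at most $(1+\eta)m$. This gives $s$ with

$$V:=\sum_{k\le s}\frac{w_k^2}{n_k}\ge\frac{\rho W_s^2}{(1+\eta)m}.$$

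Put $g_k=w_k/(n_k\sqrt V)$. Then $\sum_{k\le s}n_kg_k^2=1$ and $\sum_{k\le s}w_kg_k=\sqrt V$. Finally, $w_k/n_k\le2\rho W_s/(\eta m)$, so $g_k\le2\eta\sqrt{1+\eta}\le3\eta$. $\square$

**Proof of Theorem 5.2(a).** By (2) and Lemma A.1(i), RANK has mean squared error at most $(\rho/m)\sum_kw_kc_kR_k\le\rho A^2/m$.

The lower bound uses the sequential Cramér–Rao argument [20]. Let an unbiased procedure have ratio $C$, and take $P_k=\mathrm{Bernoulli}(q_k)$ with $1>q_1>\dots>q_K>0$.

There are finitely many transcripts of requests and labels. A transcript with $N_k$ labels and $X_k$ errors in stratum $k$ has probability $\prod_kq_k^{X_k}(1-q_k)^{N_k-X_k}$, times a factor free of $q$. The law of the seed given the transcript is also free of $q$. We may therefore replace $\hat\mu$ by its conditional mean given the transcript.

The scores $T_k=(X_k-q_kN_k)/(q_k(1-q_k))$ are sums of martingale differences, and only one score changes at each step. So they are centered and orthogonal, with $\mathbb ET_k^2=\mathbb E_qN_k/(q_k(1-q_k))$. Differentiating $\mathbb E_q\hat\mu=\sum_kw_kq_k$ gives $\mathbb E[\hat\mu T_k]=w_k$. By Bessel's inequality,

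$$\operatorname{Var}_q\hat\mu\ge\sum_k\frac{w_k^2q_k(1-q_k)}{\mathbb E_qN_k}.$$

Fix $\sigma_1>\dots>\sigma_K>0$, put $q_k=\varepsilon\sigma_k^2$, and let $\varepsilon\to0$. Then $\mathbb E_qN_k$ tends to $n_k$, the expected count when all residuals vanish, which does not depend on $\sigma$. We obtain $n_k>0$ and

$$\sum_k\frac{w_k^2\sigma_k^2}{n_k}\le\frac Cm\Big(\sum_kw_k\sigma_k\Big)^2.$$

By continuity this also holds for $\sigma=\mathbf 1_{\le s}$. Lemma A.1(ii) now gives $C\ge\rho$. $\square$

**Proof of Theorem 5.2(b).** Apply Lemma A.2 to the expected counts, which do not depend on the instance. For $|\theta|\le a:=(3\eta)^{-1/2}$, let $Z=\pm1$ with mean $\theta g_k$ in strata $k\le s$, and let $Z=0$ elsewhere. Then $A=W_s$ and $\mu=\theta\sum_{k\le s}w_kg_k$. The Fisher information is

$$\sum_{k\le s}\frac{\bar n_kg_k^2}{1-\theta^2g_k^2}\le I:=\frac1{1-3\eta}.$$

The van Trees inequality [8], with the squared-cosine prior, says that if the information is at most $I$ on $[-a,a]$, then every estimator of $\theta$ has maximal mean squared error at least $(I+\pi^2/a^2)^{-1}$. Here this is $1-o(1)$. Multiplying by $(\sum_{k\le s}w_kg_k)^2$ and using Lemma A.2 proves the claim. $\square$

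### A.2 General residuals

**Proof of Theorem 5.3(a).** We use rare large residuals, in the spirit of [2]. When all residuals vanish, $A=0$, so a finite ratio forces $\hat\mu=0$ almost surely. Let $N_k$ be the label counts on that instance, and apply Lemma A.2 to $\bar n_k=\mathbb EN_k$.

Now, for $k\le s$, let $Z=1/g_k$ with probability $g_k^2$ and $Z=0$ otherwise. Let $Z=0$ for $k>s$. Then $(R_k)_k=\mathbf 1_{\le s}$, $A=W_s$ and $\mu=\sum_{k\le s}w_kg_k$. By conditioning on the seed and applying Jensen's inequality, the probability of observing only zeros is

$$\mathbb E\prod_{k\le s}(1-g_k^2)^{N_k}\ge\exp\Big(-\sum_{k\le s}\frac{\bar n_kg_k^2}{1-g_k^2}\Big)\ge e^{-1/(1-9\eta^2)}.$$

On this event $\hat\mu=0$, so the squared error is $\mu^2\ge\rho A^2/((1+\eta)m)$. $\square$

For the upper bound, put $a_b=(\sum_{k\in b}w_kc_kR_k)^{1/2}$ for each block $b$. The first lemma is a random-shift argument.

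**Lemma A.3.** *Over the random shift $u$, $\|\sum_ba_b\|_2\le(1+B^{-1/2})A$.*

*Proof.* The left side is a norm of $(\sqrt{R_k})_k$, so by the step principle it suffices to treat $\mathbf 1_{\le s}$. By (1), the block containing $s$ contributes at most $W_s$. By (1) and (4), an earlier block ending at $t$ contributes at most $W_t\le W_se^{-2(H_s-H_t)}$.

Let $\zeta=(H_s+u)\bmod B$, which is uniform on $[0,B)$. For the $i$-th block before that of $s$, we have $H_s-H_t\ge\zeta+(i-1)B$. Hence

$$\sum_ba_b\le W_s\Big(1+\frac{e^{-2\zeta}}{1-e^{-2B}}\Big)\le W_s(1+2e^{-2\zeta}).$$

The claim follows from $\mathbb Ee^{-4\zeta}\le1/(4B)$. $\square$

**Lemma A.4.** *Take a Poisson process on $\mathbb R^d$ with finite intensity $\nu$ and $v^2=\int\|x\|^2d\nu<\infty$. Summing over its points, let $G=\sum x-\int x\,d\nu$ and $Q=(\sum\|x\|^2)^{1/2}$. For every $t\ge0$,*

$$\|G\,\mathbf 1\{Q\le t\}\|_2\le v/\sqrt e+3t.$$

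*Proof.* Call a point large if $\|x\|>t$. Let $\lambda$ be the expected number of large points and $\beta$ their expected sum, so that $\|\beta\|^2\le\lambda v^2$. Define $G'$ and $Q'$ from the remaining points. On $\{Q\le t\}$ there is no large point, and $G=G'-\beta$. Therefore

$$\|G\,\mathbf 1\{Q\le t\}\|_2\le v\sqrt{\lambda e^{-\lambda}}+\|G'\,\mathbf 1\{Q'\le t\}\|_2.$$

The first term is at most $v/\sqrt e$. The second vanishes if $t=0$.

For $t>0$, put $y=t^{-2}\int_{\|x\|\le t}\|x\|^2d\nu$, and let $\Sigma$ be the covariance of $G'$. The Poisson cumulant formula gives

$$\mathbb E\|G'\|^4=(\operatorname{Tr}\Sigma)^2+2\operatorname{Tr}(\Sigma^2)+\int_{\|x\|\le t}\|x\|^4d\nu\le(3y^2+y)t^4.$$

Since $1-e^{-a}\ge a/2$ on $[0,1]$, we also have $\mathbb P(Q'\le t)\le e\,\mathbb Ee^{-Q'^2/t^2}\le e^{1-y/2}$. By Cauchy–Schwarz, the second term is at most

$$t\big((3y^2+y)e^{1-y/2}\big)^{1/4}\le t(48/e+2)^{1/4}<3t.\qquad\square$$

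**Proof of Theorem 5.3(b).** First analyze REVISIT without the cap on $N$, and condition on $u$. The blocks then carry independent Poisson processes. The errors $G_b=S_b-\sum_{k\in b}w_k\mu_k$ are centered, and

$$\mathbb E\|G_b\|^2=\mathbb EQ_b^2=\rho a_b^2/m_1=:v_b^2.$$

Put $v=\sum_bv_b$, and let $I_b$ indicate that $b$ is not selected. We bound $\mathbb E\|\sum_bI_bG_b\|^2$.

*Cross terms.* We use the leave-two-out argument from priority sampling [6]. Fix $b\ne b'$ and condition on all other blocks. Let $F_b$ be the event that at least $B$ of those other blocks outrank $b$, and define $F_{b'}$ likewise. Then $I_bI_{b'}=\mathbf 1_{F_b}\mathbf 1_{F_{b'}}$, and the pairs $(G_b,\mathbf 1_{F_b})$ and $(G_{b'},\mathbf 1_{F_{b'}})$ are conditionally independent. Since $G_b$ is centered, conditionally

$$\|\mathbb E[G_b\mathbf 1_{F_b}]\|=\|\mathbb E[G_b(\mathbf 1_{F_b}-\tfrac12)]\|\le v_b/2.$$

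Thus $\mathbb E\langle I_bG_b,I_{b'}G_{b'}\rangle\le v_bv_{b'}/4$.

*Diagonal terms.* If $b$ is not selected, then $Q_b\le\tau_b:=B^{-1}\sum_{b'\ne b}Q_{b'}$. The variable $\tau_b$ is independent of block $b$, and $\|\tau_b\|_2\le v/B$. Lemma A.4, applied conditionally on $\tau_b$, gives

$$\|I_bG_b\|_2\le v_b/\sqrt e+3v/B.$$

As also $\|I_bG_b\|_2\le v_b$, it follows that $\|I_bG_b\|_2^2\le v_b^2/e+6v_bv/B$.

Summing all terms and using $1/4<1/e$,

$$\mathbb E\Big\|\sum_bI_bG_b\Big\|^2\le\Big(\frac1e+\frac6B\Big)v^2.$$

*Second round.* Each block has $\sum_{k\in b}w_k/c_k\le B+1$. By (2) and Lemma A.1(i), the second-round error has conditional mean square at most $B(B+1)A^2/\lfloor\delta m\rfloor$. It is conditionally centered, and hence orthogonal to the first-round error.

*The cap.* By Chebyshev's inequality, $N>(1-\delta)m$ has probability at most $1/(\delta^2m)$, and on that event we run RANK. Averaging over $u$ with Lemma A.3, the ratio is at most

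$$\rho\Big(\frac1e+\frac6B\Big)\frac{(1+B^{-1/2})^2}{1-2\delta}+\frac{B(B+1)m}{\lfloor\delta m\rfloor}+\frac{\rho}{\delta^2m}.$$

The second term is $O(\rho^{3/4})$, and the third is at most $\rho/\sqrt m$. $\square$

### A.3 Binary labels

Let $U_j=\omega_1+\dots+\omega_j$. Let $q_j$ be the error rate of level $j$, with $q_j=0$ for $j>J$. These rates are nonincreasing. We have

$$U_{j-i}\le2^{1-i}U_j,\qquad\rho/2\le J\le8\rho+1,\qquad\bar A:=\sum_j\omega_j\sqrt{q_j}\le2A. \tag{5}$$

The first bound follows from the dyadic grouping. For the second, (4) shows that one level contributes at most $1+\frac12\ln2$ to $\rho$, while two consecutive levels contribute at least $(U_j-U_{j-2})/(2U_j)\ge1/4$. For the third, use the step principle: $\bar A$ is a norm of $(\sqrt{R_k})_k$, and at $\mathbf 1_{\le s}$ with $s$ in level $j$ it is at most $U_j\le2W_s$.

**Lemma A.5.** *Let $h$ be the largest level with an observed error in any search using at most $m$ labels, or $0$ if there is none. Run the attacking stage of SEARCH with integers $n\ge1$, $D\ge0$ and $L\ge1$. Allow any pilot sizes $N_j\ge\lfloor n2^{j-h-1}\rfloor$ determined by $h$, provided the search does not use the pilot labels. Then, on $\mathcal B$,*

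$$\mathbb E(\hat\mu-\mu)^2\le A^2\,\mathbb Eq_{h+L}+\frac{4A^2}n\Big(D+L+1+20\sqrt{m/n}\Big).$$

*Proof.* Condition on the search and the pilot. Every omitted stratum has $|\mu_k|\le R_k\le\sqrt{q_{h+L}R_k}$, so the squared bias is at most $A^2q_{h+L}$. By (2), the near levels contribute variance at most $(D+L)\bar A^2/n$. The early levels, which exist only if $h\ge1$, contribute at most

$$\frac1n\Big(\sum_{j\le h-D}\omega_j\sqrt{\hat q_j}\Big)\Big(\sum_{j\le h-D}\frac{\omega_jq_j}{\sqrt{\hat q_j}}\Big). \tag{6}$$

Now condition only on the search. Each $X_j$ is binomial, so

$$\mathbb E\hat q_j\le q_j+\frac{2^{h-j+1}}n,\qquad\mathbb E\frac{q_j}{\hat q_j}=1-(1-q_j)^{N_j+1}\le1.$$

By Minkowski's inequality, the second sum in (6) has $L^2$ norm at most $\bar A$. By (5) and $U_h\sqrt{q_h}\le\bar A$, the first has $L^2$ norm at most

$$\bar A+\frac{U_h}{\sqrt n}\sum_{i\ge0}2^{1-i}2^{(i+1)/2}\le\bar A\Big(1+\frac{10}{\sqrt{nq_h}}\Big).$$

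It remains to average over $h$. Each search label has conditional probability at most $x$ of being an error from a level with rate at most $x$. So $\mathbb P(h\ge1,\ q_h\le x)\le mx$, and

$$\mathbb E\big[q_h^{-1/2};\,h\ge1\big]\le\int_0^\infty\min(1,m/t^2)\,dt=2\sqrt m.$$

By Cauchy–Schwarz, (6) has mean at most $(\bar A^2/n)(1+20\sqrt{m/n})$. Finally, $\bar A\le2A$. $\square$

**Lemma A.6.** *The scouting stage of SEARCH satisfies $\mathbb Eq_{h+1}\le\varepsilon(1+1/\sqrt{\ln J})$.*

*Proof.* Let $\gamma=1-(1-e^{-\varepsilon})/e$ be the normalizing constant after a step with no error. Note that $\gamma e^\varepsilon\ge1$. We claim that, for every $\theta>0$,

$$\mathbb P\big(q_{h+1}\ge\varepsilon(1+\theta)\big)\le(J\gamma^{n_0})^\theta. \tag{7}$$

Let $j$ be the largest level with $q_j\ge\varepsilon(1+\theta)$. If there is none, (7) is trivial. Otherwise the event in (7) is $\{h<j\}$.

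Let $p$ be the current mass of $(j-1,j]$. Put $\Phi=p^{-\theta}$ until an error is seen at a level at least $j$, and $\Phi=0$ afterwards. Consider a step with $\Phi>0$ that queries level $i$.

If $i>j$, an error sends $\Phi$ to zero, and a non-error multiplies it by $\gamma^\theta$.

If $i\le j$, an error multiplies $\Phi$ by $e^{-\theta}$ when $i<j$, and by zero when $i=j$. A non-error multiplies it by at most $(\gamma e^\varepsilon)^\theta$. Here $q_i\ge\varepsilon(1+\theta)$ and $1-e^{-\theta}\ge\theta/(1+\theta)$, so the expected factor is at most

$$q_ie^{-\theta}+(1-q_i)(\gamma e^\varepsilon)^\theta\le(\gamma e^\varepsilon)^\theta\big(1-q_i(1-e^{-\theta})\big)\le\gamma^\theta.$$

Initially $\Phi=J^\theta$, and at the end $\Phi\ge1$ on $\{h<j\}$. This proves (7). By (3), $J\gamma^{n_0}\le e^{-\sqrt{\ln J}}$. Integrating (7) over $\theta$ proves the lemma. $\square$

**Proof of Theorem 5.4.** *Upper bound.* We have $n_0=(1-o(1))m$, and $\ln J=(1+o(1))\ln\rho$ by (5). So (3) gives $m\varepsilon=(e+o(1))\ln\rho$. By Lemmas A.5 and A.6, the ratio is at most

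$$(1+o(1))\,m\varepsilon+O\big((m/n)^{3/2}\big)=(e+o(1))\ln\rho+O\big((\ln\rho)^{3/4}\big).$$

*Lower bound.* Fix $\alpha\in(0,1)$ and an integer $\kappa$ with $2^{1-\kappa}\le\alpha/2$. Put $M=\lfloor J/\kappa\rfloor$. For $1\le i\le M$, let the instance $\mathbb P_i$ have $Z\sim\mathrm{Bernoulli}(q)$ in levels up to $i\kappa$, and $Z=0$ afterwards. Its target is $\mu^{(i)}=qU_{i\kappa}$, and $A^2=(\mu^{(i)})^2/q$.

By (5), the events $F_i=\{\alpha\mu^{(i)}<\hat\mu<2\mu^{(i)}\}$ are disjoint. Outside $F_i$, the estimation error under $\mathbb P_i$ is at least $(1-\alpha)\mu^{(i)}$. Hence

$$\text{ratio}\ \ge\ (1-\alpha)^2\,mq\,\Big(1-\min_i\mathbb P_i(F_i)\Big). \tag{8}$$

Choose $mq=(1-\alpha)e\ln M$, so that $q\to0$. We apply an Arimoto-type converse [1]. Under a reference law $\mathbb Q$, let all labels be independent $\mathrm{Bernoulli}(q/e)$, and put $\theta=\alpha/e$. Given the past, the $(1+\theta)$-th $\mathbb Q$-moment of the one-step likelihood ratio of $\mathbb P_i$ to $\mathbb Q$ is either

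$$(1-q/e)^{-\theta}\qquad\text{or}\qquad qe^\theta+(1-q)^{1+\theta}(1-q/e)^{-\theta}.$$

Both are at most $1+q(\theta/e+e^\theta-1-\theta)+O(q^2)$. Since $e^\theta-1-\theta<\theta^2$, both are at most $\exp(q(\theta/e+\theta^2))$ for small $q$. Iterating over the $m$ labels gives

$$\mathbb E_{\mathbb Q}\big[(d\mathbb P_i/d\mathbb Q)^{1+\theta}\big]\le M^{\theta(1-\alpha^2)}.$$

Some $i$ has $\mathbb Q(F_i)\le1/M$. For that $i$, Hölder's inequality yields

$$\mathbb P_i(F_i)^{1+\theta}\le M^{\theta(1-\alpha^2)}M^{-\theta}\to0.$$

By (8), the ratio is at least $(1-o(1))(1-\alpha)^3e\ln\rho$. Let $\alpha\to0$. $\square$

**Proof of Theorem 5.5.** *Lower bound.* Use (8) with $\alpha=1/2$ and $\kappa=3$. Define $\lambda$ by $2\lambda+1=(M/4)^{1/r}$, and put $q=\lambda/m$. For large $\rho$ we have $q\in(0,1)$, by (5) and $m\ge\rho$.

Let $\xi_1,\dots,\xi_m$ be independent $\mathrm{Bernoulli}(q)$ variables. Under $\mathbb P_i$, realize the $t$-th label as $\xi_t\mathbf 1\{\text{its level is at most }i\kappa\}$. With probability at least $1/2$, $\sum_t\xi_t\le2\lambda$. Fix such a $\xi$ and the seed.

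Given the earlier rounds, the outcome of a round depends only on the position of $i\kappa$ among at most $2\lambda$ queried levels. It therefore takes at most $2\lambda+1$ values. So $\hat\mu$ takes at most $(2\lambda+1)^r=M/4$ values as $i$ varies, and $F_i$ occurs under $\mathbb P_i$ for at most $M/4$ indices. Averaging gives $\min_i\mathbb P_i(F_i)\le3/4$. By (8), the ratio is at least $\lambda/16=\Omega_r(\rho^{1/r})$.

*Upper bound.* For $r=1$, use RANK. For $r\ge2$, put

$$L=\lfloor J^{1/r}\rfloor+1,\qquad D=\lceil\log_2J\rceil,\qquad n=\lfloor m/4\rfloor,\qquad n'=\lfloor n/(rL)\rfloor.$$

Since $m\ge\rho$, we have $n'=\Theta_r(m/L)$. Start with $h_0=0$. In round $t=1,\dots,r-1$, the *checkpoints* are $h_{t-1}+iL^{r-t}$ for $1\le i\le L$. Take $n'$ labels from each checkpoint that is at most $J$. Let $h_t$ be the largest level at which this search has seen an error so far, or $0$ if there is none. We claim that, for $x>0$,

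$$\mathbb P\big(q_{h_t+L^{r-t}}\ge x\big)\le te^{-n'x}.$$

This holds at $t=0$ because $L^r>J$. For the inductive step, suppose that $q_{h_{t-1}+L^{r-t+1}}<x$, so the final checkpoint of round $t$ has rate below $x$. If every checkpoint has rate below $x$, then $q_{h_t+L^{r-t}}<x$. Otherwise let $j$ be the last checkpoint with $q_j\ge x$, so that $q_{j+L^{r-t}}<x$. Except with probability at most $e^{-n'x}$, level $j$ yields an error, and then $h_t\ge j$. This proves the claim.

With $h=h_{r-1}$, integration gives $\mathbb Eq_{h+L}\le r/n'=O_r(L/m)$.

In round one, also take a separate pilot of $\lfloor n/J\rfloor$ labels from every level. This meets the requirement of Lemma A.5, since $2^{j-h-1}\le1/J$ for $j\le h-D$. In round $r$, sample the early and near levels. At most $4n\le m$ labels are used in total, and Lemma A.5 bounds the ratio by $O_r(L+\log J)=O_r(\rho^{1/r})$. $\square$
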